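\documentclass{amsart}
\usepackage{amsthm,amssymb}
\newcommand{\RR}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title[Limits of drift estimation in mixed models]{On the limits of drift parameter estimation in mixed models with dependent noises and decaying drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $dX_t=\theta a(t,X_t)dt+dB^H_t+dW_t$, $H\in(\frac12,1)$, in which the Wiener process and the adapted fractional Brownian motion may be dependent in an arbitrary way. The drift is $O(|x|^{-\rho})$, with corresponding bounds on its first derivatives. For $\rho>\frac32-H$ we construct one joint law of the noises under which no estimate of $\theta$ is consistent, even if this law is known. For a non-zero autonomous drift this happens although $\int_0^\infty a^2(X_t)dt=\infty$ and although $\theta$ can be estimated consistently when the noises are independent. For $\frac12<\rho<\frac32-H$, no estimate converges uniformly over the joint laws at a rate $T^{-\beta}$ with $\beta>\frac12(\frac32-H-\rho)$. For an explicit time-dependent drift every smaller exponent is attained, so both bounds are sharp in the class considered.
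\end{abstract}

\maketitle

\section{Introduction}

Mixed models combine a white noise with a long-memory noise, usually generated by a fractional Brownian motion (fBm) with Hurst index $H>\frac12$. Only the joint effect of the two noises is observed, and there is often no reason to regard them as independent. Existence and uniqueness of the solution do not require independence \cite{MiSh}. The present paper asks whether statistical inference requires it.

Kozachenko, Melnikov and Mishura \cite{KMM} studied the equation
$$dX_t=\theta a(t,X_t)dt+b(t,X_t)dB^H_t+c(t,X_t)dW_t$$
with no restriction on the dependence between $W$ and $B^H$. They proposed an estimate $\theta^{(3)}_T$ which does not involve this dependence, together with its sequential version. Their Theorem 6 gives strong consistency under two asymptotic conditions. Condition $(C_3)$ says that $\int_0^\infty (a/c)^2(t,X_t)dt=\infty$, and it would suffice for a diffusion. Condition $(C_4)$ restricts the growth of a fractional derivative of $ab/c^2$ along the trajectory. One may suspect that, at least for autonomous equations, $(C_4)$ could be avoided by a better estimate.

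Later results on drift estimation in mixed models mostly concern independent noises. The likelihood was constructed in \cite{CCK}, the mixed Ornstein--Uhlenbeck process was treated in \cite{ChK}, and two independent fBms are considered in \cite{MRY}. A parametric Gaussian correlation is allowed in \cite{CDM}, where the parameters of the noise are estimated. For nonlinear equations driven by fBm alone, see \cite{TV} and \cite{HNZ}. These papers give no lower bounds for drift estimation under the general dependence of \cite{KMM}.

We show that dependence alone can make estimation impossible. Let $b=c=1$, and let the drift be $O(|x|^{-\rho})$ in the sense of assumption $(E_1)$ below. If $\rho>\frac32-H$, then for a suitable pair $(W,B^H)$ no estimate is consistent, whether sequential or not (Theorem \ref{th-none}). This covers every non-zero smooth function $a=a(x)$ with compact support. For such a drift $(C_3)$ always holds, and the maximum likelihood estimate is strongly consistent if the noises are independent (Proposition \ref{pr-indep}). If $\frac12<\rho<\frac32-H$, then the exponent of any rate that is uniform over the pairs is at most $\frac12(\frac32-H-\rho)$ (Theorem \ref{th-lower}). For an explicit seasonal drift, a modification of $\theta_T^{(3)}$ attains every smaller exponent (Theorem \ref{th-upper} and Example \ref{ex-sharp}). Thus the value $\frac32-H$ is sharp in the class $(E_1)$, which allows dependence on time.

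The lower bounds rest on a property of fBm. If $B$ is an fBm independent of $W$, $\rho>\frac32-H$ and $\theta$ is small, then the law of
$$B_t-\theta\int_0^ta(s,x_0+B_s+W_s)ds,\quad t\ge0,$$
is absolutely continuous with respect to the law of $B$ on the whole half-line. The shift need not belong to the Cameron--Martin space. It cannot be detected with certainty because $W$ conceals the times at which it acts. This mechanism is known for discrete models with independent noise, namely random coin tossing \cite{HK}, \cite{LPP} and the trail of a random walk in a random scenery \cite{BP}. From these works and from the theory of directed polymers \cite{Bo} we take the idea of bounding the second moment of a density by the overlap of two replicas. In our case the concealed times depend on the noise being shifted, the replicas interact, and they are not Markov. Lemmas \ref{le-overlap} and \ref{le-rough} deal with these difficulties.

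Section 2 describes the model and the estimates. Absolute continuity of the shifted fBm is established in Section 3. Section 4 contains the statistical results and examples. Two technical proofs are deferred to the Appendix.

\section{The model and preliminaries}

\subsection{Description of the model}
Throughout, $H\in(\frac12,1)$ and $x_0\in\RR$ are fixed. The letters $c,C$ denote positive constants that may change from line to line.

\begin{definition}
A pair $(W,B^H)$ on a filtered probability space is \emph{admissible} if $W$ is a Wiener process with respect to the filtration and $B^H$ is a continuous adapted process with the law of fBm with Hurst index $H$.
\end{definition}

This is the setting of \cite{KMM}. The pair need not be jointly Gaussian. We observe the solution of
\begin{equation}\label{model}
X_t=x_0+\theta\int_0^ta(s,X_s)ds+B^H_t+W_t,\quad t\ge0 .
\end{equation}
An estimate $\hat\theta_T$ is any measurable functional of $\{X_t,\,t\le T\}$. The lower bounds will be proved under the following assumption, in which $\rho>\frac12$.
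\begin{itemize}
\item[$(E_1)$] \emph{Decay in space}: $a\in C^1(\RR^+\times\RR)$ and
$$|a(t,x)|+|\partial_ta(t,x)|+(1+|x|)|\partial_xa(t,x)|\le K(1+|x|)^{-\rho}.$$
\end{itemize}
The upper bound will be proved under another assumption.
\begin{itemize}
\item[$(E_2)$] \emph{Seasonal drift with slowly varying amplitude}: $a(t,x)=\psi(t,x)\sin2\pi t$, where $\psi\in C^1(\RR^+\times\RR)$ and
$$K^{-1}(\sqrt{1+t}+|x|)^{-\rho}\le\psi(t,x)\le K,\qquad |\partial_t\psi|+|\partial_x\psi|\le K(1+t)^{-\frac12}.$$
\end{itemize}
In both cases $a$ is bounded and Lipschitz, so \eqref{model} has a unique pathwise solution. The regularity and integrability conditions $(A_1)$--$(A_5)$, $(C_1)$, $(C_2)$ of \cite{KMM} also hold. We put
$$\beta_*=\frac12\Big(\frac32-H-\rho\Big).$$

\subsection{Construction of the estimates}
For model \eqref{model} the estimate from \cite{KMM} is
$$\theta_T^{(3)}=\frac{\int_0^Ta(t,X_t)dX_t}{\int_0^Ta^2(t,X_t)dt}.$$
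Under $(E_2)$ we replace the weight $a(t,X_t)$ by one that is insensitive to displacements of order $\sqrt T$, which is the size of $W$. Fix $\varepsilon>0$ and $\phi\in C^\infty(\RR)$ with $1_{[-1,1]}\le\phi\le1_{[-2,2]}$. Let $n$ be the largest power of $2$ not exceeding $T$, and let $L=n^{\frac12+2\varepsilon}$. Define
\begin{equation}\label{est4}
\theta^{(4)}_T=\frac{\int_0^n\chi_tdX_t}{\int_0^n\chi_ta(t,X_t)dt},\qquad
\chi_t=\phi(X_{\lfloor t\rfloor}/L)\operatorname{sign}(\sin2\pi t).
\end{equation}
The numerator is a finite sum. If the denominator vanishes, we set $\theta_T^{(4)}=0$.

\subsection{Facts from fractional calculus}
Put $\gamma=H-\frac12$ and $p_H=\frac1{1-H}>2$. For an interval $J$ let
$$[f]_J^2=\int_J\int_J\frac{|f(t)-f(s)|^2}{|t-s|^{1+2\gamma}}\,ds\,dt,\qquad[f]=[f]_\RR,$$
and let $\mathcal H=\{f\in L_{p_H}(\RR):[f]<\infty\}$. Riemann--Liouville integrals and derivatives are denoted by $I^\gamma$ and $\mathcal D^\gamma$. We use three classical facts.

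\begin{itemize}
\item[$(F_1)$] We have $\mathcal H=I_+^\gamma(L_2(\RR))$ and $[I^\gamma_+q]=C\|q\|_{L_2}$. By the Mandelbrot--Van Ness representation, the Cameron--Martin space of fBm consists of the functions $\int_0^tf(s)ds$, $t\ge0$, with $f\in\mathcal H$. The norm is a constant multiple of the least possible $[f]$. See \cite{SKM} and \cite[Chapter 1]{Mi}.
\item[$(F_2)$] Let $f\in\mathcal H$, and let $f_J$ be the mean of $f$ over a bounded interval $J$. Then
$$[f1_J]\le C[f],\qquad\|f-f_J\|_{L_{p_H}(J)}\le C[f]_J .$$
These are the truncation theorem \cite[\S11]{SKM} and the fractional Sobolev inequality \cite[Section 6]{DPV}. By scaling, $C$ does not depend on $J$.
\item[$(F_3)$] There are mutually inverse non-anticipative maps, defined almost everywhere, that transform an fBm into a Wiener process and back \cite{NVV}.
\end{itemize}

\section{Auxiliary results on random shifts of the fractional Brownian motion}

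We first extract two components from fBm. One carries the long-range spreading, and the other has independent increments over consecutive unit intervals. For independent Wiener processes $w,w'$ and $\sigma>0$ put
\begin{equation}\label{UR}
U_t=\frac\sigma{\Gamma(1+\gamma)}\int_0^t(t-r)^\gamma dw_r,\qquad
R_t=\frac\sigma{\Gamma(1+\gamma)}\int_0^t(t\wedge\lceil r\rceil-r)^\gamma dw'_r .
\end{equation}

\begin{lemma}\label{le-split}
If $\sigma$ is small enough, there is a continuous centered Gaussian process $G$, independent of $(w,w')$, such that $G+U+R$ is an fBm.
\end{lemma}

\begin{proof}
Let $h$ be a compactly supported step function on $\RR^+$. The standard deviations of $\int h\,dU$ and $\int h\,dR$ are the suprema of $\sigma\int hf\,dt$ over compactly supported $q$ in the unit ball of $L_2(\RR^+)$, where respectively
$$f=I_+^\gamma q\qquad\text{and}\qquad f=\sum_kf_k,\quad f_k=1_{[k,k+1)}I_+^\gamma(q1_{[k,k+1)}).$$
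In the first case $[f]\le C$ by $(F_1)$. In the second case the supports of the $f_k$ are disjoint, so $[f]^2\le2\sum_k[f_k]^2\le C$ by $(F_1)$ and $(F_2)$. Also, $(F_1)$ gives $(\int hf\,dt)^2\le C[f]^2E(\int h\,dB^H)^2$. Therefore
$$E\Big(\int h\,d(U+R)\Big)^2\le C\sigma^2E\Big(\int h\,dB^H\Big)^2.$$
If $C\sigma^2\le1$, the difference of the covariances of $B^H$ and $U+R$ is non-negative definite. A Gaussian process $G$ with this covariance satisfies $E(G_t-G_s)^2\le|t-s|^{2H}$, and so has a continuous modification.
\end{proof}

We fix such a $\sigma$. The next lemma shows that two solutions with a common fBm and independent Wiener processes are seldom near the origin together. Put $g(x)=(1+x^2)^{-\rho/2}$.

\begin{lemma}\label{le-overlap}
Let $\frac12<\rho<1$, $\beta\ge0$, $\beta>\beta_*$ and $0<\kappa<1-2\beta_*$. There are $\varepsilon_0,C>0$ such that the following holds for all $T\ge1$. Let $(w,w',W^1,W^2)$ be a four-dimensional Wiener process with respect to a filtration $(\G_t)$, let the whole path of $G$ be $\G_0$-measurable, and let $B=G+U+R$. Suppose that
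$$X^i=x_0+B+W^i+A^i,\quad i=1,2,$$
where the $A^i$ are adapted, absolutely continuous, and
$$|\dot A^1_t|+|\dot A^2_t|\le\varepsilon_0T^{-\beta}\big(g(X^1_t)+g(X^2_t)\big),\quad t\le T.$$
Then
$$E\big(g(X^1_t)g(X^2_t)\mid\G_s\big)\le C(1+t-s)^{-\kappa},\quad0\le s\le t\le T.$$
\end{lemma}

We also need to control the roughness of a trajectory near the origin. Fix $\eta\in(\gamma,\frac12)$ and denote by $\|f\|_{\eta,k}$ the $\eta$-H\"older seminorm of $f$ on $[k,k+1]$.

\begin{lemma}\label{le-rough}
Let $N$ be the sum of an fBm and an independent Wiener process, and let $X$ be any process such that $X-N$ is $1$-Lipschitz. For integer $k\ge0$ put
$$\Lambda_k=1+\|N\|_{\eta,k},\qquad
\zeta_k=\begin{cases}\Lambda_k,&\text{if }1+|X_k|\le2\Lambda_k,\\1,&\text{otherwise.}\end{cases}$$
There are $c_0,C>0$, depending only on $H$ and $\eta$, such that for every finite set $S$ of non-negative integers
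$$E\exp\Big\{c_0\sum_{k\in S}\zeta_k^2\Big\}\le C^{|S|}.$$
\end{lemma}

Both lemmas are proved in the Appendix. Now let $B$ be an fBm, let $W$ be an independent Wiener process, and put
\begin{equation}\label{shift}
X^0=x_0+B+W,\qquad\xi^\theta_t=B_t-\theta\int_0^ta(s,X^0_s)ds .
\end{equation}
Denote the law of fBm by $\mu$.

\begin{theorem}\label{th-ac}
Let $(E_1)$ hold with $\rho>\frac12$, and let $\beta\ge0$, $\beta>\beta_*$. There are $c,C>0$ such that for $T\ge1$ and $|\theta|T^\beta\le c$ the law of $\xi^\theta$ on $[0,T]$ has a density $f_T$ with respect to $\mu$, and
$$E_\mu(f_T-1)^2\le C\theta^2T^{2\beta}.$$
If $\rho>\frac32-H$ and $|\theta|\le c$, the same is true on the whole half-line, with the bound $C\theta^2$.
\end{theorem}

\begin{proof}
We may assume that $T$ is an integer and that $|\theta|\sup|a|\le1$. If $\rho\ge1$, we replace it by a number in $(\frac32-H,1)$. Take independent $G,w,w',W^1,W^2$, and let $(\G_t)$ be generated by the whole path of $G$ and by the four Wiener processes up to time $t$. Put $B=G+U+R$. Let $X^i$ solve \eqref{model} with the noises $(W^i,B)$, and put $u^i_t=a(t,X^i_t)$.

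\emph{Step 1: local bounds.} On each interval $(k,k+1)$ define $q^i=\sigma^{-1}\mathcal D^\gamma_{k+}u^i$. This process is adapted. Since $\eta>\gamma$, we have $\sigma I^\gamma_{k+}q^i=u^i$ and
$$\|q^i\|_{L_2[k,k+1]}\le C\big(|u^i_k|+\|u^i\|_{\eta,k}\big).$$
Adding $\int_0^tq^i_sds$ to $w'_t$ in \eqref{UR} adds $\int_0^tu^i_sds$ to $R_t$.

Let $N$ be any path for which $X^i-N$ is $1$-Lipschitz, and define $\Lambda_k,\zeta_k$ from $N$ and $X^i$ as in Lemma \ref{le-rough}. Then $\|X^i\|_{\eta,k}\le\Lambda_k$. If $1+|X^i_k|>2\Lambda_k$, then $1+|X^i_t|\ge\frac12(1+|X^i_k|)$ on $[k,k+1]$, and $(E_1)$ gives $|u^i_k|+\|u^i\|_{\eta,k}\le Cg(X^i_k)$. Otherwise this quantity is at most $C\Lambda_k$, while $\Lambda_kg(X_k^i)\ge\frac12$. In both cases
\begin{equation}\label{qbound}
\|q^i\|_{L_2[k,k+1]}\le C\min\{\zeta_k,\ \zeta_k^2g(X^i_k)\}.
\end{equation}

\emph{Step 2: two replicas.} Let $Z^1,Z^2,\widetilde Z$ be the stochastic exponentials, at time $T$, of
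$$-\theta\int q^1dw',\qquad-\theta\int q^2dw',\qquad-\theta\int(q^1+q^2)dw'.$$
Apply \eqref{qbound} with $N=B+W^i$, for which the law of $\Lambda_k$ does not depend on $k$. By Fernique's theorem, for small $\theta$ Novikov's condition holds on every unit interval. Hence all three exponentials are martingales.

Under the measure $Z^1dP$, the process $\widehat B=B+\theta\int u^1ds$ is an fBm independent of $W^1$, and $X^1=x_0+\widehat B+W^1$. So under this measure $B$ has the law of $\xi^\theta$ on $[0,T]$, which means that $f_T(B)=E(Z^1\mid B_t,\,t\le T)$. Given $(G,w,w')$, the variables $Z^1,Z^2$ are independent and identically distributed. By Jensen's inequality,
\begin{equation}\label{replica}
E_\mu f_T^2\le E\big(E(Z^1\mid G,w,w')\big)^2=EZ^1Z^2=\widetilde E\exp\Big\{\theta^2\int_0^Tq^1_tq^2_tdt\Big\},
\end{equation}
where $d\widetilde P=\widetilde ZdP$.

Put $\widetilde w'=w'+\theta\int(q^1+q^2)ds$. Under $\widetilde P$ the process $(w,\widetilde w',W^1,W^2)$ is a $(\G_t)$-Wiener process on $[0,T]$, and $G$ keeps its law. The corresponding fBm is $\widetilde B=B+\theta\int(u^1+u^2)ds$, and
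$$X^1=x_0+\widetilde B+W^1-\theta\int u^2ds,\qquad X^2=x_0+\widetilde B+W^2-\theta\int u^1ds .$$
Thus Lemma \ref{le-overlap} applies under $\widetilde P$ when $|\theta|T^\beta$ is small. Lemma \ref{le-rough} applies to $X^i$ with $N=\widetilde B+W^i$, and we denote the resulting variables by $\zeta^i_k$.

\emph{Step 3: expansion.} Choose $\kappa\in(0,1-2\beta_*)$ and $p>1$ such that $\kappa/p>1-2\beta$. Let $p'$ be conjugate to $p$. Put
$$Y_k=\int_k^{k+1}|q^1_tq^2_t|dt,\qquad\pi_k=g(X^1_k)g(X^2_k)\le1,\qquad z_k=(\zeta^1_k)^2+(\zeta^2_k)^2 .$$
By \eqref{qbound}, $Y_k\le Cz_k$ and $Y_k\le Cz_k^2\pi_k$. Hence for small $\theta$
$$e^{\theta^2Y_k}\le1+\theta^2Y_ke^{\theta^2Y_k}\le1+C\theta^2\pi_k\exp\Big\{\frac{c_0z_k}{2p'}\Big\}.$$
We multiply these inequalities over $k<T$ and expand the product. Let $S=\{k_1<\dots<k_m\}$ and $k_0=0$. H\"older's inequality, Lemma \ref{le-rough} and successive conditioning with Lemma \ref{le-overlap} give
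$$\widetilde E\prod_{k\in S}\pi_k\exp\Big\{\frac{c_0z_k}{2p'}\Big\}
\le C^m\Big(\widetilde E\prod_{k\in S}\pi_k\Big)^{1/p}
\le C^m\prod_{j=1}^m(1+k_j-k_{j-1})^{-\kappa/p}.$$
Moreover, $\sum_{d=1}^Td^{-\kappa/p}\le T^{2\beta}\sum_{d\ge1}d^{-\kappa/p-2\beta}\le CT^{2\beta}$. Summing over $S$, we obtain from \eqref{replica}
$$E_\mu f_T^2\le1+\sum_{m\ge1}(C\theta^2T^{2\beta})^m,$$
which proves the first statement.

If $\rho>\frac32-H$, we may take $\beta=0$. The martingale $f_T$ is then bounded in $L_2(\mu)$, and its limit is the density on the half-line.
\end{proof}

An admissible noise must have exactly the law $\mu$. The following lemma corrects the law while preserving adaptedness. For $T=\infty$, the interval $[0,T]$ means $\RR^+$.

\begin{lemma}\label{le-couple}
Let $T\le\infty$ and $0<\epsilon\le1$. Let $\xi$ be a continuous $(\F_t)$-adapted process whose law on $[0,T]$ has a density $f$ with $E_\mu(f-1)^2\le\epsilon^3$. After adding to $\F_0$ auxiliary random elements independent of $\F_\infty$, one can construct an adapted fBm $B^*$ on $\RR^+$ such that
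$$P\{B^*=\xi\text{ on }[0,T]\}\ge1-3\epsilon.$$
\end{lemma}

\begin{proof}
By $(F_3)$ and absolute continuity, it suffices to prove the statement with the Wiener measure in place of $\mu$. The density martingale $f_t$ on the canonical space is then continuous, and $f_0=1$. Put $\tau=\inf\{t:f_t=1+\epsilon\}\wedge T$.

Let $\xi'$ follow $\xi$ until time $\tau(\xi)$ and then follow the increments of an auxiliary Wiener process. By the strong Markov property, the law of $\xi'$ is $f_\tau\mu$, and $f_\tau\le1+\epsilon$. Let $\xi''$ be an auxiliary path with law $\epsilon^{-1}(1+\epsilon-f_\tau)\mu$. Using an auxiliary coin, set $B^*=\xi'$ with probability $(1+\epsilon)^{-1}$ and $B^*=\xi''$ otherwise. Then $B^*$ is adapted and has law $\mu$.

The second alternative has probability at most $\epsilon$. Finally,
$$P\{\tau(\xi)<T\}=(1+\epsilon)\mu\{\tau<T\}\le2\epsilon^{-2}E_\mu(f_\tau-1)^2\le2\epsilon.\qedhere$$
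\end{proof}

\section{Main results}

\subsection{One trajectory for different values of the parameter}

\begin{theorem}\label{th-same}
Let $(E_1)$ hold with $\rho>\frac12$, let $\beta\ge0$, $\beta>\beta_*$, and let $X^0$ be given by \eqref{shift}. If $T\ge1$ and $|\theta|T^\beta\le c$, then on an extension of the probability space there is an admissible pair $(W,B^{H,\theta})$ for which the solution $X$ of \eqref{model} with parameter $\theta$ satisfies
$$P\{X=X^0\text{ on }[0,T]\}\ge1-C(|\theta|T^\beta)^{2/3}.$$
If $\rho>\frac32-H$ and $|\theta|\le c$, the pair can be chosen so that
$$P\{X_t=X^0_t\text{ for all }t\ge0\}\ge1-C|\theta|^{2/3}.$$
\end{theorem}

\begin{proof}
Let $\F_t$ be generated by the whole path of $B$ and by $W_s$, $s\le t$. Apply Theorem \ref{th-ac} and Lemma \ref{le-couple} to $\xi^\theta$, and denote the resulting fBm by $B^{H,\theta}$. For $\theta=0$ take $B^{H,0}=B$. Everything placed in $\F_0$ is independent of $W$, so the pair is admissible. By \eqref{shift},
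$$X^0_t=x_0+\theta\int_0^ta(s,X^0_s)ds+\xi^\theta_t+W_t .$$
By uniqueness, $X=X^0$ on $[0,T]$ whenever $B^{H,\theta}=\xi^\theta$ there.
\end{proof}

\subsection{Rapidly decaying drift and the absence of consistent estimates}
In the next theorem the joint law of the noises does not depend on $\theta$, and the estimate may use it.

\begin{theorem}\label{th-none}
Let $(E_1)$ hold with $\rho>\frac32-H$. There exist $\theta_0>0$ and an admissible pair $(W,B^H)$ with the following property. Denote by $P_\theta$ the law on $C(\RR^+)$ of the solution of \eqref{model}. For any two distinct rational $\theta,\theta'\in[-\theta_0,\theta_0]$ and $d=\frac12|\theta-\theta'|$,
\begin{equation}\label{twopoint}
\inf_{\hat\theta}\Big(P_\theta\{|\hat\theta-\theta|\ge d\}+P_{\theta'}\{|\hat\theta-\theta'|\ge d\}\Big)>0,
\end{equation}
where the infimum is over all measurable functionals of the entire trajectory. In particular, no family of estimates, sequential or not, is consistent in probability at two rational points of $[-\theta_0,\theta_0]$.
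\end{theorem}

\begin{proof}
By the proof of Theorem \ref{th-same}, we can choose $\theta_0$ so that the events $\Omega_\theta=\{B^{H,\theta}=\xi^\theta\text{ on }\RR^+\}$ have probability at least $\frac34$ for $|\theta|\le\theta_0$. Construct $B^{H,\theta}$ for all rational $\theta\in[-\theta_0,\theta_0]$ on one space, with the same $B$ and $W$. Add to $\F_0$ an independent variable $\nu$ that takes each of these rational values with some probability $p_\theta>0$. Put $B^H=B^{H,\nu}$. This process is adapted, and it is an fBm conditionally on $\nu$. Hence $(W,B^H)$ is admissible.

For every measurable set $A$ of paths and every such $\theta$,
$$P_\theta(A)\ge p_\theta P(\{X^0\in A\}\cap\Omega_\theta).$$
So both $P_\theta$ and $P_{\theta'}$ dominate the measure
$$A\mapsto(p_\theta\wedge p_{\theta'})P(\{X^0\in A\}\cap\Omega_\theta\cap\Omega_{\theta'}),$$
whose mass is at least $\frac12(p_\theta\wedge p_{\theta'})$. The two events in \eqref{twopoint} cover the path space, so the sum of their probabilities is at least this mass.
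\end{proof}

A time-dependent drift may be impossible to estimate simply because it dies out. For autonomous equations the only cause of the failure is the dependence between the noises, as the following proposition shows.

\begin{proposition}\label{pr-indep}
Let $a=a(x)$ be bounded, Lipschitz and not identically zero, and let $\theta\in\RR$.
\begin{itemize}
\item[(a)] For every admissible pair, $\int_0^\infty|a(X_t)|^{p_H}dt=\infty$ a.s. In particular, $(C_3)$ holds: $\int_0^\infty a^2(X_t)dt=\infty$ a.s.
\item[(b)] If $W$ and $B^H$ are independent, the maximum likelihood estimate is strongly consistent.
\end{itemize}
\end{proposition}

\begin{proof}
(a) On the event where the integral is finite, H\"older's inequality gives $\int_0^ta(X_s)ds=o(t^H)$. Hence $X_t=B^H_t+o(t^H)$ a.s. on this event. The stationary Gaussian sequence $2^{-jH}B^H_{2^j}$ is ergodic, since its covariance tends to zero. So the set of $j$ for which $B^H_{2^j}>2^{jH}$ and $B^H_{2^{j+1}}<-2^{jH}$ has positive density.

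Choose an interval $[z-d,z+d]$ on which $|a|$ is bounded away from zero. For all large $j$ in the above set, $X$ crosses this interval during $[2^j,2^{j+1}]$. Let $c$ be small. By the Gaussian tail bound and the Borel--Cantelli lemma, for all large $j$ both noises oscillate by at most $d/3$ on every subinterval of $[0,2^{j+2}]$ of length $c/j$. Thus the crossing lasts at least $c/j$. The sum of $1/j$ over a set of positive density diverges, so the event under consideration has probability zero.

(b) Put $N=B^H+W$. By \cite[Theorem 2.2 and Corollary 2.10]{CCK}, $N_t=\int_0^tk(t,s)d\overline W_s$ with a non-random kernel $k$ and a Wiener process $\overline W$ generating the same filtration as $N$. Furthermore,
$$\int_0^ta(X_s)ds=\int_0^tk(t,s)Q_sds,$$
where $Q$ is a locally square integrable non-anticipative functional of $X$, and the process $\overline W_t+\theta\int_0^tQ_sds$ is observable. The maximum likelihood estimate therefore equals $\theta+\int_0^TQ\,d\overline W/\int_0^TQ^2ds$.

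If $\int_0^\infty Q^2ds<\infty$, then $\int_0^\cdot a(X_s)ds$ belongs to the Cameron--Martin space of $N$. By $(F_1)$ this gives $a(X_\cdot)\in L_2+L_{p_H}$. A bounded function in this sum belongs to $L_{p_H}$, which is excluded by (a). So $\int_0^\infty Q^2ds=\infty$ a.s., and the strong law for continuous local martingales applies.
\end{proof}

\begin{example}
Consider the equation
$$dX_t=\frac{\theta}{1+X_t^2}\,dt+dB^H_t+dW_t .$$
For every $H\in(\frac12,1)$ and every admissible pair it satisfies $(A_1)$--$(A_5)$ and $(C_1)$--$(C_3)$ of \cite{KMM}. For the pair from Theorem \ref{th-none} it has no consistent estimate. The same holds for any non-zero $a\in C^1(\RR)$ with compact support.

Hence $(C_4)$ cannot be dropped from \cite[Theorem 6]{KMM}, even for autonomous equations with additive noise and even if $\theta^{(3)}_T$ is replaced by any other estimate. By \eqref{twopoint}, the mean square error of sequential plans cannot be made arbitrarily small simultaneously for all $\theta$ either. In the purely fractional model, by contrast, the plan of \cite[Theorem 8(a)]{KMM} has the prescribed error $1/h$.
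\end{example}

\subsection{Slowly decaying drift and the optimal rate exponent}
Below, $\sup_{(W,B^H)}$ is taken over all admissible pairs.

\begin{theorem}\label{th-lower}
Let $(E_1)$ hold with $\frac12<\rho\le\frac32-H$, and let $\beta>\beta_*$. Then for any family of estimates $\hat\theta_T$,
$$\lim_{T\to\infty}\ \sup_{|\theta|\le1}\ \sup_{(W,B^H)}P\{|\hat\theta_T-\theta|>T^{-\beta}\}=1 .$$
\end{theorem}

\begin{proof}
Fix $\beta'\in(\beta_*,\beta)$ and $m\ge1$. Put $\theta_j=3jT^{-\beta}$, $j=1,\dots,m$. The events $\{|\hat\theta_T(X^0)-\theta_j|\le T^{-\beta}\}$ are disjoint, so one of them has probability at most $1/m$. For this $j$ take the pair given by Theorem \ref{th-same} with exponent $\beta'$. For large $T$ the corresponding solution satisfies
$$P\{|\hat\theta_T-\theta_j|\le T^{-\beta}\}\le\frac1m+C(mT^{\beta'-\beta})^{2/3}.$$
Let $T\to\infty$ and then $m\to\infty$.
\end{proof}

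\begin{theorem}\label{th-upper}
Let $(E_2)$ hold with $\frac12<\rho<\frac32-H$, and let $0<\beta<\beta_*$. Choose $\varepsilon$ in \eqref{est4} so that $3\varepsilon<\beta_*-\beta$ and $2\varepsilon<H-\frac12$. Then for every $M>0$ there is $C$ such that
$$\sup_{|\theta|\le M}\ \sup_{(W,B^H)}P\{|\theta^{(4)}_T-\theta|>T^{-\beta}\}\le CT^{-\varepsilon},\quad T\ge1 .$$
Moreover, $T^\beta(\theta_T^{(4)}-\theta)\to0$ a.s. for every $\theta$ and every admissible pair.
\end{theorem}

\begin{proof}
Write $B=B^H$, $V=Ln^{1-H}$ and $\Delta_kf=2f_{k+1/2}-f_k-f_{k+1}$. We may assume that $n$ is large. No constant below depends on the pair. By \eqref{model} and \eqref{est4},
\begin{equation}\label{error}
\theta^{(4)}_T-\theta=\frac{\sum_{k<n}\phi(X_k/L)(\Delta_kW+\Delta_kB)}{\sum_{k<n}\phi(X_k/L)\int_k^{k+1}|a(t,X_t)|dt}.
\end{equation}

\emph{Step 1: comparison of $X$ with $B$.} Let $\Omega_n$ be the event that $B$ and $W$ oscillate by at most $\log n$ on each $[k,k+1]$, $k<n$, and that $|W_l-W_k|\le(l-k)^{1/2}\log n$ for all integers $0\le k<l\le n$. Gaussian tail bounds give $P(\Omega_n)\ge1-C/n$. On $\Omega_n$,
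\begin{align*}
\Big|\int_k^{k+1}a(t,X_t)dt\Big|&=\Big|\int_k^{k+1}\big(\psi(t,X_t)-\psi(k,X_k)\big)\sin2\pi t\,dt\Big|\\
&\le C(1+k)^{-\frac12}\log n .
\end{align*}
Therefore on $\Omega_n$ the variables $y_k=(X_k-B_k)/L$ satisfy
\begin{equation}\label{ybound}
|y_k|\le n^{-\varepsilon},\qquad|y_l-y_k|^2\le\frac{l-k}n,\qquad0\le k\le l\le n .
\end{equation}

\emph{Step 2: the denominator.} We use the range argument for stationary increments, cf. \cite{AGP}, \cite{Mo}. The variables
$$N_k=\#\{j:\ k\le j<k+n,\ |B_j-B_k|\le L/2\}$$
have the same law. Divide $\RR$ into cells of length $L/2$. Among the indices $k<n$ with $B_k$ in a given cell, at most $m$ satisfy $N_k\le m$, because the first of them counts all the others. Since $L\le n^H$, the expected number of cells visited before time $n$ is at most $Cn^H/L$. Hence $P\{N_0\le m\}\le Cm/V$.

All terms of the denominator in \eqref{error} are non-negative. On $\Omega_n$, each term with $|B_k|\le L/2$ is at least $cL^{-\rho}$, by $(E_2)$ and \eqref{ybound}. So the denominator exceeds $cn^{-\varepsilon}L^{-\rho}V$ with probability at least $1-Cn^{-\varepsilon}$.

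\emph{Step 3: the Wiener part.} Put $e_k=1_{\{|B_k|\le3L\}}$ and $\Xi=\sum_{k<n}e_k$. For $k<l$, the conditional variance of $B_l$ given $B_k$ is at least $c(l-k)^{2H}$. Thus $Ee_k\le CL(1+k)^{-H}$ and $Ee_ke_l\le CL^2(1+k)^{-H}(1+l-k)^{-H}$, so that
$$E\Xi\le CV,\qquad E\Xi^2\le CV^2 .$$
On $\Omega_n$ the Wiener part of the numerator equals $\sum_ke_k\phi(X_k/L)\Delta_kW$. This is a sum of martingale differences, and its second moment is at most $E\Xi\le CV$.

\emph{Step 4: the fractional part.} Fix an integer $r\ge1/\varepsilon$. By Taylor's formula and \eqref{ybound}, on $\Omega_n$
$$\phi(X_k/L)=\sum_{j<r}\frac{y_k^j}{j!}\phi^{(j)}(B_k/L)+O(n^{-1}).$$
The remainders contribute $O(\log n)$ to the numerator. Fix $j<r$ and put $h_k=\phi^{(j)}(B_k/L)\Delta_kB$. Taking fourth and second differences of $|t|^{2H}$, we find that
$$|E\Delta_kB\Delta_lB|\le C(1+|k-l|)^{2H-4},\qquad|EB_l\Delta_kB|\le C.$$
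For jointly Gaussian centered $D,D',Z_1,Z_2$ and a smooth compactly supported $F$, integration by parts gives
$$EDD'F(Z)=EDD'\,EF(Z)+\sum_{i,i'}EDZ_i\,ED'Z_{i'}\,E\partial_i\partial_{i'}F(Z).$$
Consequently $|Eh_kh_l|\le C\big((1+|k-l|)^{2H-4}+L^{-2}\big)Ee_ke_l$. Since $V\le L^2$,
\begin{equation}\label{hh}
\sum_{k,l<n}|Eh_kh_l|\le CE\Xi+CL^{-2}E\Xi^2\le CV .
\end{equation}

We remove the factors $y_k^j$ by dyadic summation, as in the theory of Young integrals. Put $k(i)=2^i\lfloor k/2^i\rfloor$, so that
$$y_k^j=y_0^j+\sum_{0\le i<\log_2n}\big(y^j_{k(i)}-y^j_{k(i+1)}\big).$$
The $i$-th difference is constant on each of the $n/2^i$ dyadic blocks $J$ of length $2^i$. By \eqref{ybound}, it is bounded by $j(2^i/n)^{1/2}$. The Cauchy--Schwarz inequality gives, on $\Omega_n$,
$$\Big|\sum_{k<n}y_k^jh_k\Big|\le\Big|\sum_{k<n}h_k\Big|+j\sum_{0\le i<\log_2n}\Big(\sum_{|J|=2^i}\Big(\sum_{k\in J}h_k\Big)^2\Big)^{\frac12}.$$
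The right-hand side depends only on $B$. By \eqref{hh}, its $L_2$-norm is at most $CV^{1/2}\log n$.

By Steps 3 and 4 and Chebyshev's inequality, the numerator of \eqref{error} is at most $n^\varepsilon V^{1/2}$ in absolute value with probability at least $1-Cn^{-\varepsilon}$. Together with Step 2, this shows that
$$|\theta^{(4)}_T-\theta|\le Cn^{2\varepsilon}L^\rho V^{-\frac12}\le Cn^{3\varepsilon-\beta_*}$$
with probability at least $1-Cn^{-\varepsilon}$. This proves the first statement. The second follows from the Borel--Cantelli lemma, since $n$ runs over powers of $2$.
\end{proof}

\begin{example}\label{ex-sharp}
For $\rho>\frac12$ let
$$a(t,x)=\frac{\sin2\pi t}{\big((1+t)^{2/3}+x^2\big)^{\rho/2}}.$$
This drift satisfies $(E_1)$. It also satisfies $(E_2)$, because $|\partial_x\psi|\le\rho(1+t)^{-(1+\rho)/3}$ and $|\partial_t\psi|\le C(1+t)^{-1}$.

If $\rho>\frac32-H$, there is an admissible pair with no consistent estimate. If $\rho<\frac32-H$, the estimate $\theta^{(4)}_T$ is strongly consistent for all admissible pairs, and the optimal exponent of the uniform rate is exactly $\beta_*$. Thus neither the bound $\frac32-H$ in Theorem \ref{th-none} nor the exponent $\beta_*$ in Theorem \ref{th-lower} can be lowered.

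For $\rho<\frac32-H$ we also have $E\int_0^Ta^2(t,X^0_t)dt\asymp T^{1-H-(2\rho-1)/3}$, whereas $2\beta_*=1-H-(2\rho-1)/2$. So the optimal rate is slower, by a power of $T$, than the rate suggested by the denominator of $\theta^{(3)}_T$.
\end{example}

\begin{remark}
The pairs used in the lower bounds come from a nonlinear construction, and we claim nothing about jointly Gaussian pairs. We do not decide whether consistent estimation is possible at $\rho=\frac32-H$. The drift in Example \ref{ex-sharp} depends on time, and the critical exponent within the class of autonomous drifts may be smaller than $\frac32-H$.
\end{remark}

\appendix
\section{}

\begin{proof}[Proof of Lemma \ref{le-overlap}]
Since $\beta>\beta_*$, we have $\beta+\rho H-\frac12>(H-\frac12)(\rho-\frac12)>0$. Put $\delta=\min\{\beta+\rho H-\frac12,\frac14\}$. Then
\begin{equation}\label{delta}
T^{-\beta}(1+\tau)^{-\rho H}\le C(1+\tau)^{-\frac12-\delta},\quad0\le\tau\le T .
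\end{equation}

\emph{Step 1: the drifts are small.} Let $g_v$ be the convolution of $g$ with the centered normal law of variance $v$. As $\rho<1$,
$$\|g_v\|_\infty\le C(1+v)^{-\rho/2},\qquad\|g_v'\|_\infty\le C(1+v)^{-(1+\rho)/2}.$$
Fix $t$. As in \cite{VZ}, we apply It\^o's formula along the prediction martingale $m_r=E(B_t+W^i_t\mid\G_r)$, $r\le t$. By \eqref{UR}, its bracket is non-random, and $v(r)=E(m_t-m_r)^2\ge c(t-r)^{2H}$. The formula for $g_{v(r)}(x_0+m_r+A^i_r)$ gives
\begin{multline*}
E(g(X^i_t)\mid\G_s)=g_{v(s)}(x_0+m_s+A^i_s)\\
+E\Big(\int_s^tg'_{v(r)}(x_0+m_r+A^i_r)\dot A^i_rdr\Bigm|\G_s\Big).
\end{multline*}
Let $F\in\G_s$ have positive probability, and put $\Phi(t)=E(g(X^1_t)+g(X^2_t)\mid F)\le2$. By \eqref{delta},
$$\Phi(t)\le C(1+t-s)^{-\rho H}+C\varepsilon_0\int_s^t(1+t-r)^{-H-\frac12}\Phi(r)dr .$$
Since $H+\frac12>1>\rho H$,
$$\int_0^\tau(1+\tau-r)^{-H-\frac12}(1+r)^{-\rho H}dr\le C(1+\tau)^{-\rho H}.$$
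So the finite number $D=\sup_{s\le t\le T}(1+t-s)^{\rho H}\Phi(t)$ satisfies $D\le C+C\varepsilon_0D$. For small $\varepsilon_0$ we get $D\le C$, uniformly in $s$ and $F$.

Put $\mathcal V(s,t)=\int_s^t(|\dot A^1_r|+|\dot A^2_r|)dr$. The last bound and \eqref{delta} show that
$$E(\mathcal V(r,t)\mid\G_r)\le b:=C(1+t-s)^{\frac12-\delta},\quad s\le r\le t.$$
Writing $\mathcal V(s,t)^m$ as an iterated integral and conditioning successively (Khasminskii's argument), we get $E(\mathcal V(s,t)^m\mid\G_s)\le m!\,b^m$. Hence
\begin{equation}\label{khas}
P\big\{\mathcal V(s,t)>x(t-s)^{\frac12-\delta}\mid\G_s\big\}\le2e^{-cx},\qquad t-s\ge1,\ x>0 .
\end{equation}

\emph{Step 2: a small ball bound.} Put $\tau=t-s$. Since $g\le1$, we may assume that $\tau$ is large. We claim that for every $\epsilon>0$ and all $r_1,r_2\ge1$,
\begin{equation}\label{ball}
P\{|X^1_t|\le r_1,\ |X^1_t-X^2_t|\le r_2\mid\G_s\}\le C_\epsilon\tau^\epsilon\frac{r_1}{r_1\vee\tau^H}\cdot\frac{r_2}{r_2\vee\tau^{1/2}}.
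\end{equation}
Choose $m$ with $(1-2\delta)^m\le\epsilon/2$. Put $\lambda=\log^2\tau$, $\tau_i=\tau^{(1-2\delta)^i}$ and $t_i=t-\tau_i$ for $0\le i\le m$. For large $\tau$ we have $1\le\tau_{i+1}\le\tau_i/2$. Consider the two-dimensional processes
$$M_r=E\big((B_t+W^1_t,\ W^1_t-W^2_t)\mid\G_r\big),\qquad\overline A_r=(x_0+A^1_r,\ A^1_r-A^2_r).$$
Then $(X^1_t,X^1_t-X^2_t)=M_t+\overline A_t$.

The vector $M_t-M_{t_{i+1}}$ is centered Gaussian and independent of $\G_s$. Its coordinates have standard deviations at most $C\tau_{i+1}^H$ and $C\tau_{i+1}^{1/2}$. The coordinates of $\overline A_t-\overline A_{t_i}$ are bounded by $\mathcal V(t_i,t)$, and $\tau_i^{1/2-\delta}=\tau_{i+1}^{1/2}$. Therefore, by \eqref{khas}, outside an event of conditional probability at most $Cme^{-c\lambda}\le C_\epsilon\tau^{-3/2}$, the event in \eqref{ball} implies all the events
$$F_i=\big\{M_{t_{i+1}}+\overline A_{t_i}\in\Pi_i\big\},\quad0\le i<m.$$
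Here $\Pi_i$ is the centered rectangle with half-sides $r_1+\lambda\tau_{i+1}^H$ and $r_2+\lambda\tau_{i+1}^{1/2}$.

We have $F_i\in\G_{t_{i+1}}$, and $M_{t_{i+1}}-M_{t_i}$ is independent of $\G_{t_i}$. The second coordinate of this increment is Gaussian with variance at least $\tau_i$. The first coordinate contains a Gaussian summand generated by $w$. This summand has variance at least $c\tau_i^{2H}$ and is independent of the other summands of both coordinates. Consequently,
$$P(F_i\mid\G_{t_i})\le C\lambda^2\,\frac{r_1\vee\tau_{i+1}^H}{r_1\vee\tau_i^H}\cdot\frac{r_2\vee\tau_{i+1}^{1/2}}{r_2\vee\tau_i^{1/2}}.$$
The product over $i<m$ telescopes. It is at most
$$(C\lambda^2)^m\tau_m^{3/2}\frac{r_1}{r_1\vee\tau^H}\cdot\frac{r_2}{r_2\vee\tau^{1/2}},$$
and $\tau_m^{3/2}\le\tau^{3\epsilon/4}$. The exceptional probability is absorbed, since the product of the two fractions is at least $\tau^{-3/2}$. This proves \eqref{ball}.

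\emph{Step 3: summation.} If $|x|\le|y|$, then $\frac12<\rho<1$ implies
$$g(x)g(y)\le C(1+|x|)^{-1}(1+|x-y|)^{1-2\rho}.$$
Sum \eqref{ball} over $r_1,r_2\in\{1,2,4,\dots\}$ with weights $r_1^{-1}r_2^{1-2\rho}$, and do the same with $X^1$ and $X^2$ interchanged. We obtain
\begin{align*}
E(g(X^1_t)g(X^2_t)\mid\G_s)&\le C_\epsilon\tau^\epsilon\sum_{r_1}\frac1{r_1\vee\tau^H}\sum_{r_2}\frac{r_2^{2-2\rho}}{r_2\vee\tau^{1/2}}\\
&\le C_\epsilon\tau^{\epsilon-(H+\rho-\frac12)}\log\tau .
\end{align*}
Since $H+\rho-\frac12=1-2\beta_*>\kappa$, it remains to take $\epsilon$ small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le-rough}]
Call $k$ \emph{close} if $1+|X_k|\le2\Lambda_k$. We split $S$ into residue classes modulo $12$, apply H\"older's inequality, and sum over the possible subsets of close points. This reduces the lemma to the bound
\begin{equation}\label{close}
E\Big(\exp\Big\{c\sum_{k\in S}\Lambda_k^2\Big\};\ \text{all }k\in S\text{ are close}\Big)\le C^{|S|}
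\end{equation}
for sets $S$ with gaps at least $12$. One point may be removed by the Cauchy--Schwarz inequality and Fernique's theorem, so we assume that $|S|$ is even.

Group the points of $S$ into consecutive pairs $k<l$. The intervals $J=[k,l+1]$ are disjoint. For each of them put
$$v_J=\frac{N_{l+1}-N_k}{|J|},\qquad D_J=\|N_t-v_Jt\|_{\eta,k}+\|N_t-v_Jt\|_{\eta,l}.$$
If $k$ and $l$ are close, then $|X_k|\le2\Lambda_k$ and $|X_{l+1}|\le3\Lambda_l$. As $|J|\ge12$, this gives $|v_J|\le1+\frac14(\Lambda_k+\Lambda_l)$. Also $\Lambda_k+\Lambda_l\le2+D_J+2|v_J|$. Hence $\Lambda_k+\Lambda_l\le8+2D_J$. So on the event in \eqref{close},
$$\sum_{k\in S}\Lambda_k^2\le64|S|+8F(N)^2,\qquad F(N):=\Big(\sum_JD_J^2\Big)^{\frac12}.$$
The functional $F$ is a seminorm. Since $N$ has stationary increments and $Ev_J^2\le2$, we have $EF(N)^2\le C|S|$.

Let $h$ belong to the Cameron--Martin unit ball of $N$. By $(F_1)$, $h'=e+f$ with $\|e\|_{L_2}\le1$ and $[f]\le C$. On a unit interval the $\eta$-H\"older seminorm is bounded by the $L_2$-norm of the derivative. Therefore, by $(F_2)$,
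$$D_J(h)\le2\|e-e_J\|_{L_2(J)}+2\|f-f_J\|_{L_{p_H}(J)}\le2\|e\|_{L_2(J)}+C[f]_J .$$
The intervals are disjoint, so $F(h)\le C$ with a constant independent of $S$. The Gaussian concentration inequality now gives
$$P\{F(N)>EF(N)+x\}\le e^{-c'x^2},\quad x>0,$$
with $c'$ independent of $S$. Hence for small $c$
$$Ee^{8cF(N)^2}\le Ce^{16c(EF(N))^2}\le C^{|S|},$$
which proves \eqref{close}.
\end{proof}

\end{document}
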